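# The Price of the Median Mouse: Tight Space Bounds for Estimating the Median Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cutoff-Median Sketch counts the heavy elements of a stream exactly and answers every other query with an estimate of the median frequency. To get rank error $\epsilon$ and failure probability $\delta$, it samples $k=\Theta(\epsilon^{-2}\log(1/\delta))$ distinct elements and counts them exactly. We determine how much of this memory is necessary.

Suppose that the universe has size $U\ge 4k$, frequencies are at most $M$, both $M$ and $1/\epsilon$ exceed absolute constants, and $\delta\le 1/3$. We prove that every $p$-pass algorithm for the median frequency needs $\Omega(k\log M/p)$ bits, even on insertion-only streams in uniformly random order. With deletions and worst-case order, one pass needs $\Omega(k\log M\log(U/k))$ bits.

Given free random bits, a sketch that stores no identifiers matches both one-pass bounds, up to an additive $O(\log\log U)$ in the insertion-only case.

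## 1 Introduction

Learning-based frequency estimators [2, 3] use a trained model to separate the frequent elements of a stream from the infrequent ones, or **mice**. Servan-Schreiber, Wagner, Indyk and Kraska [1] observed that the mice need not be sketched individually. Their Cutoff-Median Sketch reports the same value for every mouse: the median frequency, which is the best constant under absolute error.

This makes median estimation the central subroutine of their algorithm. They solve it by sampling distinct elements, and state a bound of $O(\epsilon^{-2}\log^2(NU))$ bits for failure probability $1/\mathrm{poly}(N)$, where $N$ is the number of distinct elements [1, Lemma 4.1]. The subroutine is meant to support deletions [1, Appendix B.1].

Sampling looks wasteful here. It keeps $k$ identifiers and $k$ exact counters to produce one number, and each sample matters only through the side of the median on which it falls. One might hope to spend $O(1)$ bits per sample, especially with a second pass, a random arrival order, or good predictions. We show that the identifiers can be removed, but the cost of the counters cannot.

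**Contributions.** Under the parameter assumptions in the abstract, we prove three results.

1. Any $p$-pass algorithm needs $\Omega(k\log M/p)$ bits on random-order insertion-only streams (Theorem 4.1). This is our main result. It needs no relation between $M$ and $k$, and it holds even with accurate predictions of every expected frequency (Remark 4.8).
2. With deletions, one pass needs $\Omega(k\log M\log(U/k))$ bits (Theorem 4.2). In particular, no algorithm achieves the space bound of [1, Lemma 4.1] on all streams with deletions (Corollary 4.3).
3. With free random bits, both one-pass bounds are attained, the first up to an additive $O(\log\log U)$ (Theorem 5.1).

**Limitations.** Our results concern the median guarantee, which [1] states for arbitrary streams. The hard streams are not Zipfian, and we make no claim about the Zipfian error bounds of [1, Theorem 4.2]. The constants are not optimized, and our algorithm is not designed to be fast.

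## 2 Related Work

**Distributions of frequencies.** Distinct sampling is the standard way to estimate the distribution of frequencies and its quantiles [4, 5, 6, 7]. Lower bounds for samplers [8] do not apply to an algorithm that outputs only a value. Chen, Indyk and Woodruff [9] remove identifiers by inverting hash collisions. For insertion-only streams, they estimate the fractions of elements with each constant frequency in $O(\epsilon^{-2}+\log U)$ bits. Our algorithm follows this idea, using the decompounding estimator of Buchmann and Grübel [10]. Poisson-weighted counters over groups also appear in [11].

| Setting | Sampling | Lower bound | Algorithm 1 |
|---|---|---|---|
| Insertions, one pass | $k\log(UM)$ | $k\log M$ | $k\log M+\log\log U$ |
| Insertions, $p$ passes | $k\log(UM)$ | $k\log M/p$ | Remark 5.2 |
| Deletions, one pass | $k\log(UM)\log U$ | $k\log M\log\frac Uk$ | $k\log M\log\frac Uk$ |

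Table 1: Space in bits, up to constant factors. The first two lower bounds hold in random order.

**Lower bounds.** We know of no earlier lower bound for the median frequency with the factors in Table 1. Gap-Hamming [12] is the usual source of a factor $\epsilon^{-2}$. The coin problem [13, 14] shows that one counter needs logarithmically many bits. Its multi-pass direct sum theorem [14] concerns algorithms that answer queries about individual counters, whereas ours output one aggregate.

Gap-majority lemmas [15] handle aggregates, but for two players, who can compare a sum with a threshold using $O(\log\log M)$ bits. Product bounds are known for $F_2$ [16, 17], through variants of set disjointness. Our hard distribution is of the kind used in uniformity testing, where the multi-pass bound of [18] loses logarithmic factors and has a weaker dependence on the bias.

**Techniques we build on.** Adding information over geometric time scales comes from [13, 16]. Coupling a stream with its law conditioned on memory states appears in [14]. Lemma A.1 adapts the symmetric data-processing method of [19, 20]. Theorem 4.2 uses augmented indexing, as in [21]. The main new step is to decouple all the partial counts from the memory simultaneously, and to turn this into a bound on a weak signal spread over all elements.

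## 3 Preliminaries

### 3.1 Notation

A stream of unit updates defines frequencies $f_1,\dots,f_U$, which stay in $\{0,\dots,M\}$ at all times. At the end, $N\ge1$ of them are nonzero. Let $k$ be the least even integer that is at least $\epsilon^{-2}\ln(1/\delta)$. Throughout, we assume

$$\epsilon\le\epsilon_0,\qquad \delta\le 1/3,\qquad M\ge M_0,\qquad U\ge4k$$

for absolute constants $\epsilon_0$ and $M_0$. The letters $c$ and $C$ denote positive absolute constants that may change between uses. Entropy $H$, mutual information $I$ and divergence $D$ are in nats.

### 3.2 Median Estimation

A value $m$ is an **$\epsilon$-median** if at most $(\frac12+\epsilon)N$ nonzero frequencies are smaller than $m$, and at most $(\frac12+\epsilon)N$ are larger.

An algorithm keeps $s$ bits between updates, has free access to a random string, and may use unlimited computation. On every input, it must output an $\epsilon$-median with probability at least $1-\delta$. In the random-order model, this probability also includes a uniformly random order of the insertions, which is the same in every pass.

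### 3.3 Marton's Inequality

**Fact 3.1** ([22, Theorem 8.2]). *Let $\nu$ be a product distribution on a product of finite sets, and let $\mu$ be any distribution on the same space. There is a coupling of $X\sim\mu$ and $X^*\sim\nu$ with $\sum_i\Pr[X_i\ne X_i^*]^2\le\frac12D(\mu\|\nu)$.*

## 4 Lower Bounds for the Median Frequency

### 4.1 Overview

**Theorem 4.1.** *Under the assumptions of Section 3.1, every $p$-pass algorithm for the $\epsilon$-median on random-order insertion-only streams has $ps=\Omega(k\log M)$.*

**Theorem 4.2.** *Under the same assumptions, every one-pass algorithm for streams with deletions has $s=\Omega(k\log M\log(U/k))$. This holds even if it must succeed only when $N\ge\sqrt U$.*

Taking $\delta=U^{-a/2}$ in Theorem 4.2 gives the following.

**Corollary 4.3.** *Fix $a>0$. Let $M=U$ be large and let $U^{-1/4}\le\epsilon\le\epsilon_0$. With deletions, a one-pass algorithm that fails with probability at most $N^{-a}$ needs $\Omega(\epsilon^{-2}\log^3U)$ bits.*

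For Theorem 4.1, we let each frequency be a sum of coins. Either all coins are fair, or each element has a small bias of unknown sign. The median distinguishes these cases. We cut the stream into a constant number of blocks, each of which carries little evidence on its own. The evidence lies in the correlations between an element's counts in different blocks. We show that an algorithm with $ps\ll k\log M$ knows almost nothing about these counts, even coarsely, and therefore cannot detect the correlations.

### 4.2 The hard streams

Set $t=M-1$, $v=6000\epsilon\le1$ and $\beta=\sqrt{v/t}\le1/2$. There are $k$ *hard* elements. Each has one fixed occurrence and $t$ optional occurrences. An optional occurrence is present if its $\pm1$ coin equals $1$. Writing $S_i$ for the sum of the coins of element $i$, we have $f_i=1+(t+S_i)/2$. The array $X$ of coins has one of two laws.

- Under $Q$, all coins are independent and fair.
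- Under $P$, we draw independent uniform signs $\Theta_1,\dots,\Theta_k$. Given these, the coins are independent, and those of element $i$ have mean $\beta\Theta_i$.

**Lemma 4.4 (gap).** *For some $\theta\in[0,t)$, the probabilities $q_0=Q(S_i>\theta)$ and $q_1=P(S_i>\theta)$ satisfy $q_0+12\epsilon\le q_1\le\frac12$.*

The proof is in Appendix A.1. We add $d=\lceil k(1-q_0-q_1)\rceil$ *padding* elements of frequency $M$, so that $N=k+d\le2k$.

Every occurrence, present or not, receives an independent uniform timestamp in $(0,1]$. The present occurrences arrive in timestamp order, which is uniformly random given the frequencies. Let $\omega$ consist of the timestamps and the algorithm's random string. It is independent of the coins and of $\Theta$.

Divide $(0,1]$ into $r$ equal *blocks*, where $r\le t$ is a constant chosen later. Let $X^j$ be the coins in block $j$, and let $S_i^j$ be the sum of those belonging to element $i$. Let $\Pi=(Z_1,\dots,Z_{pr})$ list the memory states at the ends of the blocks, in the order in which they occur. For fixed $\omega$, this is a deterministic protocol among $r$ players: a message sent by player $j$ is a function of $X^j$ and the earlier messages. Write $P_\Pi$ and $Q_\Pi$ for its two laws given $\omega$.

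**Lemma 4.5.** *A correct algorithm satisfies $\mathbb E_\omega D(P_\Pi\|Q_\Pi)\ge c_1v^2k$ for an absolute constant $c_1>0$.*

*Proof.* Let $F=|\{i:S_i>\theta\}|$ and $T=1+(t+\theta)/2<M$. The number of frequencies above $T$, minus $N/2$, equals $F-k(q_0+q_1)/2$ up to an error of at most $\frac12$.

By Hoeffding's inequality, $F$ is within $3\epsilon k$ of its mean except with probability $2\delta^{18}$. In that case the difference above exceeds $\epsilon N$ under $P$ and is below $-\epsilon N$ under $Q$. Comparing the output with $T$ therefore distinguishes $P$ from $Q$, with both error probabilities at most $\delta'=\delta+2\delta^{18}$. By data processing, the divergence is at least
$$(1-2\delta')\ln\frac{1-\delta'}{\delta'}\ge c\ln(1/\delta)\ge c_1v^2k.\qquad\square$$

### 4.3 Analysis in random order

The first ingredient says that the block sums are close to variables about which the transcript reveals nothing, given $(\Theta,\omega)$. Fix $\gamma\in[1/t,1/2]$ and let $L=\lfloor\log_{1/\gamma}t\rfloor$.

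**Lemma 4.6 (decoupling).** *Under $P$, one can extend the probability space by real variables $S^*=(S_i^{*j})$ that are independent of $\Pi$ given $(\Theta,\omega)$, such that for every $G\subseteq[r]$,*
$$\mathbb E\sum_{i=1}^k\Big(\sum_{j\in G}(S_i^j-S_i^{*j})\Big)^2\le\eta kt,\qquad\text{where}\quad\eta=Cr\gamma+C\Big(\frac{ps}{kL}\Big)^{1/4}.$$

The second ingredient bounds what the other players' messages say about player $j$'s input. For fixed $\omega$, define under $P$
$$\Lambda_j=\sum_{e:\ Z_e\text{ is not sent by }j}I(X^j;Z_e\mid Z_{<e}).$$

**Lemma 4.7.** *For every $j$, we have $\mathbb E_\omega\Lambda_j\le Cv^2k\,(v+\eta)^{1/32}$.*

These lemmas are proved in Appendices A.2 and A.4. Their constants do not depend on $r$ or $\gamma$.

*Proof of Theorem 4.1.* Fix $\omega$. The chain rule gives
$$D(P_\Pi\|Q_\Pi)=D(P_X\|Q_X)-\mathbb E_P\,D(P_{X|\Pi}\|Q_{X|\Pi}).$$
For any law $\mu$ of $X$ and any product law $\nu$ across blocks,
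$$D(\mu\|\nu)=\sum_jH_\mu(X^j)-H_\mu(X)+\sum_jD(\mu_j\|\nu_j).$$
Both $Q_X$ and $Q_{X|\Pi}$ are products across blocks, the latter because $\Pi$ is a protocol transcript. Applying the identity twice and dropping nonnegative terms from the second application gives
$$D(P_\Pi\|Q_\Pi)\le\sum_jD(P_{X^j}\|Q_{X^j})+\sum_jI(X^j;\Pi)-I(X;\Pi).$$
Now $I(X;\Pi)=\sum_eH(Z_e\mid Z_{<e})$. If player $j$ sends $Z_e$, then $I(X^j;Z_e\mid Z_{<e})=H(Z_e\mid Z_{<e})$. Hence $\sum_jI(X^j;\Pi)-I(X;\Pi)=\sum_j\Lambda_j$.

For any $n\le t$ coins of one element, the $\chi^2$-divergence of $P$ from $Q$ is
$$\tfrac12\big[(1+\beta^2)^n+(1-\beta^2)^n\big]-1\le\cosh(n\beta^2)-1\le n^2\beta^4.\tag{1}$$
The number of its coins in one block is $\mathrm{Bin}(t,1/r)$, so $\mathbb En^2\le2t^2/r^2$. Since $D\le\chi^2$, we get $\mathbb E_\omega\sum_jD(P_{X^j}\|Q_{X^j})\le2v^2k/r$. Lemmas 4.5 and 4.7 now give
$$c_1\le\frac2r+Cr\,(v+\eta)^{1/32}.$$

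Choose $r=\lceil4/c_1\rceil$. Then $v+\eta\ge c_2$ for an absolute constant $c_2>0$. Choose $\epsilon_0$ so that $v\le c_2/3$, and a constant $\gamma$ so that the first term of $\eta$ is at most $c_2/3$. Finally, choose $M_0$ so that $t\ge\max(r,1/\gamma)$. The second term of $\eta$ must then be at least $c_2/3$. Thus $ps=\Omega(kL)=\Omega(k\log M)$. $\square$

**Remark 4.8 (predictions).** The proof allows the algorithm to consult any fixed function of the element, such as a trained model. Consider the model that predicts $1+t/2$ on hard elements and $M$ on padding. It gives every expected frequency exactly under $Q$. Under $P$, given $\Theta$, it is off by at most $\sqrt{vt}/2=O(\sqrt{\epsilon M})$. This is only $O(\sqrt\epsilon)$ standard deviations of a hard element's frequency.

### 4.4 Streams with deletions

*Proof of Theorem 4.2.* Let $V$ be the largest power of two with $3V\le M$, and let $J=\lfloor\log_2(U/4k)\rfloor$. A greedy construction gives a family $\mathcal C$ of at least $2^{k/6}$ vectors in $\{0,1\}^k$, each of weight $k/2$, with pairwise Hamming distances at least $k/4$.

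**Encoding.** Alice draws independent uniform codewords $x^{j,d}\in\mathcal C$ for $0\le j\le J$ and $0\le d<\log_2V$. Level $j$ consists of $k$ groups of $2^j$ elements. She gives every element in group $g$ of level $j$ the frequency $1+\sum_d2^dx_g^{j,d}\le V$. This uses less than half of the universe. She sends the algorithm's memory to Bob.

**Queries.** Bob wants $x=x^{j,d}$ for some $j\ge J/2$. He knows all codewords with lexicographically larger indices. Given $T\subseteq[k]$, he continues the stream as follows.

1. He deletes all levels above $j$. There remain $N_0=k(2^{j+1}-1)$ elements.
2. For each $g\in T$, he adds $2V-2^d-\sum_{d'>d}2^{d'}x_g^{j,d'}$ copies of every element in group $g$ of level $j$. Its frequency is now at most $3V$, and exceeds $2V$ exactly when $x_g=1$.
3. He inserts $N_0-2^j|T|$ new elements of frequency $3V$.

Now $\sqrt U\le k2^j\le N\le4k2^j$. The number of frequencies above $2V$ is
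$$N/2+2^j\sigma(x,T),\qquad\text{where}\quad\sigma(x,T)=\sum_{g\in T}\big(x_g-\tfrac12\big).$$
Comparing an $\epsilon$-median with $2V$ thus gives the sign of $\sigma(x,T)$ whenever $|\sigma(x,T)|>4\epsilon k$. We say that an answer *contradicts* a codeword if this inequality holds for that codeword and the answer has the opposite sign.

**Decoding.** Let $x\ne x'$ be codewords and let $T$ be uniform. Since codewords are balanced,
$$4\sigma(x,T)=Y_0+Y_1,\qquad4\sigma(x',T)=Y_0-Y_1.$$
Here $Y_0$ and $Y_1$ are independent sums of uniform signs, over the positions where $x$ and $x'$ agree and disagree, respectively.

By Chebyshev's inequality, $|Y_0|\le2\sqrt k\le2\epsilon k$ with probability at least $3/4$. A sum of $n$ uniform signs is at least $a$ with probability at least $ce^{-Ca^2/n}$ for $0\le a\le n/4$. Hence $Y_1\ge19\epsilon k$ with probability at least $\delta^C$. So, for a fraction $\pi_0\ge\delta^C$ of the sets $T$, every answer contradicts $x$ or $x'$.

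Use a constant number of independent copies of the algorithm and take the majority answer, reducing the failure probability to $\pi_0/20$. Bob tries every $T$, and looks for a codeword contradicted on less than a $\pi_0/2$ fraction of them. There is at most one such codeword. By Markov's inequality, $x$ qualifies with probability at least $0.9$.

By Fano's inequality, Alice's $O(s)$-bit message carries $\Omega(k)$ information about $x^{j,d}$, given the random strings and the codewords Bob knows. The chain rule over the $\Omega(\log(U/k)\log M)$ pairs $(j,d)$ completes the proof. $\square$

## 5 A Matching Algorithm

Our sketch lets elements collide and then corrects the distribution of the counters. For a signed measure $\nu$ on $\mathbb Z_{M+1}$ with $\|\mathbf 1_0-\nu\|_1<1$, define $\log\nu=-\sum_{n\ge1}(\mathbf 1_0-\nu)^{*n}/n$. Here $\mathbf 1_0$ is the unit mass at zero and $*$ is convolution.

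> **Algorithm 1: Median Estimation Without Identifiers**
>
> **Parameters:** $K=Ck$, a multiple of 32. Independent variables $z_{j,a,i}\sim\mathrm{Poisson}(2^{-j})$ for levels $0\le j\le\lceil\log_2U\rceil+3$, columns $a\in[K]$ and elements $i\in[U]$.
>
> **Update:** Maintain the counters $Y_{j,a}=\sum_iz_{j,a,i}f_i \bmod (M+1)$.
>
> **Estimate:** Take the highest level with at least $K/32$ nonzero counters. Let $\hat\nu$ be the empirical distribution of its counters, and let $\rho=\log\hat\nu$. Return the least $m\ge1$ with $\rho([1,m])\ge\frac12\rho([1,M])$.

**Theorem 5.1.** *Under the assumptions of Section 3.1 and with free random bits, one pass suffices to find an $\epsilon$-median with probability $1-\delta$, using*

1. *$O(k\log M+\log\log U)$ bits on insertion-only streams;*
2. *$O(k\log M\log(U/k))$ bits on streams with deletions.*

*Proof.* **Choosing a level.** Put $\lambda_j=N2^{-j}$, and let $j^*$ satisfy $\lambda_{j^*}\in(\frac1{16},\frac18]$. The counters of level $j$ are independent, and each is nonzero with probability in $[\lambda_je^{-\lambda_j},\lambda_j]$. So level $j^*$ qualifies except with probability $e^{-\Omega(K)}$.

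Level $j$ qualifies with probability at most $(32e\lambda_j)^{K/32}$. These probabilities sum to $e^{-\Omega(K)}$ over the levels with $\lambda_j\le1/128$. We may therefore assume that the chosen level is one of the four with $\lambda=\lambda_j\in(\frac1{128},\frac18]$.

**Decoding.** Let $\mu$ be the distribution of the nonzero frequencies. A counter has the compound Poisson law $\nu=\exp(\lambda(\mu-\mathbf 1_0))$, where the exponential is taken under convolution. Thus $\|\nu-\mathbf 1_0\|_1\le\frac14$, and taking Fourier transforms shows that $\log\nu=\lambda(\mu-\mathbf 1_0)$.

Let $\|\alpha\|_\circ$ be the maximum of $|\alpha(\mathcal A)|$ over cyclic intervals $\mathcal A$. This norm is translation invariant, so $\|\alpha*\alpha'\|_\circ\le\|\alpha\|_\circ\|\alpha'\|_1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\hat\nu-\nu\|_\circ\le\epsilon':=\epsilon/400$ on all four levels, except with probability $\delta/4$. In particular, $\|\hat\nu-\mathbf 1_0\|_1\le\frac12$. Telescoping each difference of convolution powers gives
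$$\|\log\hat\nu-\log\nu\|_\circ\le\sum_{n\ge1}2^{1-n}\epsilon'=2\epsilon'.$$
Hence $\mu([1,m])\ge\frac12-3\epsilon'/\lambda$ and $\mu([1,m-1])\le\frac12+3\epsilon'/\lambda$. Since $3\epsilon'/\lambda<\epsilon$, the output is an $\epsilon$-median.

**Space with insertions only.** Call a counter *touched* once an element with a positive coefficient in it has appeared. Let $\Phi(j_0)$ be the sum of $j-j_0+1$ over all touched counters at levels $j\ge j_0$. We store only these counters. Whenever $\Phi(j_0)>K$, we increase $j_0$ and discard a level. Writing the offsets $j-j_0$ in unary, column by column, takes $O(K\log M+\log\log U)$ bits in total.

The quantity $\Phi(j^*)$ never decreases. Its final value is a sum of $K$ independent column contributions. Each has mean at most $\sum_{d\ge0}(d+1)2^{-d}/8=\frac12$, and a bounded exponential moment because $\sum_d2^{-d}e^{(d+1)/2}<\infty$. By Bernstein's inequality, level $j^*$ is discarded with probability $e^{-\Omega(K)}$.

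**Space with deletions.** Keep only the $O(\log(U/k))$ levels $j\ge\log_2k$. These include $j^*$ whenever $N\ge k$.

Also keep a random linear fingerprint of $f$, modulo a prime in $(M,2M]$, with $O(k\log(UM/k))$ bits. There are at most $(eUM/k)^k$ frequency vectors with at most $k$ nonzeros. Except with probability $\delta/4$, none of them other than $f$ matches the fingerprint. If one matches, return its median. Otherwise, use the counters. $\square$

**Remark 5.2 (more passes).** For insertion-only streams and $p\ge2$, a first pass with $O(\log(1/\delta))$ columns suffices to choose a level. Each later pass computes $\lceil K/(p-1)\rceil$ fresh counters and feeds their values to a quantile summary [23] with rank error $c\epsilon$. This is all the decoder needs. The space is
$$O\big(k\log M/p+\log(1/\delta)\log M+\epsilon^{-1}\log k\log(kM)+\log\log U\big),$$
so Theorem 4.1 is tight whenever the first term dominates.

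## A Deferred Proofs

Put $\beta'=\operatorname{artanh}\beta\le2\beta$. For random variables, $\|\cdot\|_q$ denotes the $L^q$ norm.

### A.1 The Gap: Proof of Lemma 4.4

For one element, the likelihood ratio of $P$ to $Q$ is $R(S)=(1-\beta^2)^{t/2}\cosh(\beta'S)$. It increases with $|S|$, so $\{R>1\}=\{|S|>\theta\}$ for some $\theta\in[0,t)$. By symmetry, $q_1\le\frac12$ and $q_1-q_0=\frac14\mathbb E_Q|R-1|$.

We have $\mathbb E_Q[(R-1)S^2]=(t-1)v\ge tv/2$ and $\mathbb E_QS^6\le15t^3$. Also, $\mathbb E_Q(R-1)^2\le v^2$ by (1). Hölder's inequality gives
$$(tv/2)^3\le\mathbb E_Q|R-1|\cdot v^2\cdot15t^3.$$
Therefore $q_1-q_0\ge v/480\ge12\epsilon$. $\square$

### A.2 Decoupling: Proof of Lemma 4.6

Condition on $(\Theta,\omega)$, so that the coins are independent. Let $X_J$ denote the coins with timestamps in an interval $J$. Let $\Sigma_b$ be the tuple of memory states at time $b$ in the $p$ passes. We use two properties.

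- **(a)** $\Sigma_a$ is a function of $\Sigma_0$ and $X_{(0,a]}$.
- **(b)** Let $\mathcal T$ be a finite set of cut times containing $0$ and $1$. Given $\Sigma_{\mathcal T}=(\Sigma_b)_{b\in\mathcal T}$, the coins in different segments are independent. The law of the coins in a segment $(a,b]$ depends only on $(\Sigma_a,\Sigma_b)$.

Property (b) holds because a feasible value of $\Sigma_{\mathcal T}$ occurs exactly when, in every pass, each segment carries its prescribed initial state to its prescribed final state.

**Choosing a scale.** For $m\in[L]$ and $b\in[\gamma^m,1]$, define
$$\iota(b,m)=I\big(X_{(b-\gamma^m,\,b-\gamma^{m+1}]};\ \Sigma_0,\Sigma_b\ \big|\ X_{(0,\,b-\gamma^m]}\big),$$
and put $\iota(b,m)=0$ for smaller $b$. For fixed $b$, these intervals are consecutive. The chain rule gives
$$\sum_m\iota(b,m)\le H(\Sigma_0,\Sigma_b)\le2ps.$$

Independently of everything else, draw $m\in[L]$ uniformly, set $\ell=\gamma^m\ge1/t$, and draw a uniform shift $\xi\in[0,\ell)$. The *cells* are the intervals $(b-\ell,b]$ with $b\in\xi+\ell\mathbb Z$ that lie within one block. The *body* of such a cell is $J=(b-\ell,b-\gamma\ell]$, and we write $\iota_J=\iota(b,m)$. The bodies cover $(0,1]$ except for a set of length at most $\gamma+(r+1)\ell\le(r+2)\gamma$. Moreover,
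$$\mathbb E_{m,\xi}\sum_J\ell\,\iota_J\le\frac1L\sum_m\int_0^1\iota(b,m)\,db\le\frac{2ps}L.\tag{2}$$

Now also condition on $(m,\xi)$. Let $\mathcal T$ consist of all block and cell endpoints. Properties (b) and (a), followed by independence of the coins, give
$$I(X_J;\Sigma_{\mathcal T})=I(X_J;\Sigma_{b-\ell},\Sigma_b)\le I(X_J;\Sigma_0,\Sigma_b,X_{(0,b-\ell]})=\iota_J.$$

**The coupling.** View $X_J$ as $k$ rows, one per element. Its law before conditioning on $\Sigma_{\mathcal T}$ is a product over the rows. Given $\Sigma_{\mathcal T}$, use Fact 3.1 to couple $X_J$ with a copy $X_J^*$ having that product law. Do this independently for different bodies. Let $\pi_{J,i}$ be the probability that row $i$ differs, averaged over $\Sigma_{\mathcal T}$. By Jensen's inequality,
$$\sum_i\pi_{J,i}^2\le\iota_J/2.\tag{3}$$

Form $S^*$ by using $X_J^*$ in every body and replacing each remaining coin of element $i$ by its mean $\beta\Theta_i$. The joint law of the arrays $X_J^*$ does not depend on $\Sigma_{\mathcal T}$, which determines $\Pi$. Since $(m,\xi)$ is independent of $\Pi$, the required conditional independence follows.

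**The error.** Let $\widetilde S_{J,i}$ be the centered sum of row $i$ of $X_J$. Let $\Delta_{J,i}$ be the difference between the sums of row $i$ in $X_J$ and $X_J^*$. Then $\mathbb E[\Delta_{J,i}\mid\Sigma_{\mathcal T}]=\mathbb E[\widetilde S_{J,i}\mid\Sigma_{\mathcal T}]$. For $J\ne J'$, conditional independence gives
$$\mathbb E[\Delta_{J,i}\Delta_{J',i}]=\mathbb E\big[\mathbb E[\widetilde S_{J,i}\mid\Sigma_{\mathcal T}]\,\mathbb E[\widetilde S_{J',i}\mid\Sigma_{\mathcal T}]\big]=\mathbb E[\widetilde S_{J,i}\widetilde S_{J',i}]=0.$$
So the errors of different bodies add in mean square.

If the row has $n_{J,i}$ coins, then $\mathbb E\Delta_{J,i}^4\le Cn_{J,i}^2$. Cauchy–Schwarz gives $\mathbb E\Delta_{J,i}^2\le Cn_{J,i}\pi_{J,i}^{1/2}$.

We now average over $\Theta,\omega,m,\xi$. Given $(m,\xi)$, we have $\mathbb En_{J,i}^2\le2\ell^2t^2$, because $\ell t\ge1$. Also, $\sum_{J,i}\ell\le k$. Hölder's inequality with (2) and (3) yields
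$$\mathbb E\sum_{J,i}n_{J,i}\pi_{J,i}^{1/2}\le\Big(\mathbb E\sum_{J,i}\ell\,(n_{J,i}/\ell)^{4/3}\Big)^{3/4}\Big(\mathbb E\sum_{J,i}\ell\,\pi_{J,i}^2\Big)^{1/4}\le Ckt\Big(\frac{ps}{kL}\Big)^{1/4}.$$

The centered coins outside the bodies contribute a total mean square of at most their expected number, $(r+2)\gamma kt$. Both estimates apply to any union of blocks. Combining them by $(x+y)^2\le2x^2+2y^2$ proves the lemma. $\square$

### A.3 A Two-Party Inequality

**Lemma A.1.** *Let $(A_i,B_i)$, for $i\in[k]$, be independent, finitely supported pairs in $[-1,1]^2$. Suppose that $A_i$ and $B_i$ have mean zero and $L^6$ norm at most $C_0\sqrt v$, and that their joint law has density $1+A_iB_i$ with respect to the product of its marginals. Then the transcript $\Pi$ of any private-coin protocol on inputs $A$ and $B$ satisfies*
$$I(A;B)-I(A;B\mid\Pi)\le Cv^2k\Big(v^2+\frac{I(A,B;\Pi)}k\Big)^{1/8},$$
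*where $C$ depends only on $C_0$.*

*Proof.* Put $W_i=(\Pi,A_{<i},B_{>i})$. The chain rule gives $I(A;B\mid\Pi)\ge\sum_iI(A_i;B_i\mid W_i)$. It therefore suffices to bound the sum of
$$\Gamma_i=I(A_i;B_i)-I(A_i;B_i\mid W_i).$$

The probability of a transcript factors into a function of $A$ times a function of $B$. The omitted variables $A_{>i}$ and $B_{<i}$ are conditionally independent given $(A_{\le i},B_{\ge i})$. Hence the channel from $(A_i,B_i)$ to $W_i$ also factors in this way.

Fix $i$ and drop the index. Let $P$ be the law of $(A,B,W)$. Let $\bar P$ use the same channel and the same input marginals, but with $A$ and $B$ independent. Under $\bar P$, they remain independent given $W$. Write $\bar A=\bar{\mathbb E}[A\mid W]$ and $\bar B=\bar{\mathbb E}[B\mid W]$.

The density of $P$ with respect to $\bar P$ is $1+AB$. On the marginals $(A,W)$, $(B,W)$ and $W$, it is $1+A\bar B$, $1+\bar AB$ and $1+\bar A\bar B$, respectively. Substituting into the definitions gives
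$$\Gamma=\mathbb E\ln(1+A\bar B)+\mathbb E\ln(1+\bar AB)-\mathbb E\ln(1+\bar A\bar B).$$
The last expectation is a divergence, so it is nonnegative. Since $\bar{\mathbb E}[A\bar B]=\bar{\mathbb E}[AB]=0$, we have
$$\mathbb E\ln(1+A\bar B)\le\bar{\mathbb E}[A\bar B(1+A\bar B)]=\bar{\mathbb E}[A^2\bar B^2].$$

Let $\tau$ be the total variation distance between $\bar P_{BW}$ and $\bar P_B\otimes\bar P_W$. The distance between $P$ and $\bar P$ is $\frac12\bar{\mathbb E}|AB|\le Cv$. Pinsker's inequality therefore gives $\tau\le\sqrt{I(B;W)}+Cv$.

The function $B\bar B$ has mean $\bar{\mathbb E}\bar B^2$ under $\bar P_{BW}$ and mean zero under $\bar P_B\otimes\bar P_W$. Its second moment is at most $Cv^2$ under both. Cauchy–Schwarz gives $\bar{\mathbb E}\bar B^2\le Cv\sqrt\tau$. By Hölder's inequality under $\bar P$,
$$\bar{\mathbb E}[A^2\bar B^2]\le\|A\|_6^2\,\|\bar B\|_6\,\|\bar B\|_2\le Cv^2\tau^{1/4}\le Cv^2\big(v^2+I(B;W)\big)^{1/8}.$$
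The term $\mathbb E\ln(1+\bar AB)$ is symmetric.

Restoring the indices,
$$\sum_iI(B_i;W_i)\le\sum_iI(B_i;\Pi,A\mid B_{>i})=I(B;\Pi,A)\le I(A;B)+I(A,B;\Pi).$$
The same bound holds for $\sum_iI(A_i;W_i)$. Finally, $I(A;B)\le\sum_i\mathbb EA_i^2\,\mathbb EB_i^2\le Cv^2k$ by $D\le\chi^2$. Jensen's inequality completes the proof. $\square$

### A.4 From Decoupling to Testing: Proof of Lemma 4.7

Fix $\omega$. Write $x=X^j$, and let $y$ denote the coins in all other blocks. Let $u_i$ and $w_i$ be the sums of element $i$'s coins in $x$ and $y$. Set $a_i=\tanh(\beta'u_i)$ and $b_i=\tanh(\beta'w_i)$.

Bayes' rule gives $P(x_i\mid\Theta_i)=P(x_i)(1+\Theta_ia_i)$, and likewise for $y_i$. Thus
$$P(x_i,y_i)=P(x_i)P(y_i)(1+a_ib_i).$$
Both $a_i$ and $b_i$ have mean zero. Since $\|u_i\|_6,\|w_i\|_6\le C\sqrt t+\beta t$, they have $L^6$ norm at most $C\sqrt v$.

**Rounding.** Let $h=1/\lceil v^{-1/2}\rceil\in[\sqrt v/2,\sqrt v]$. Round a number $a\in(-1,1)$ to $h\lfloor a/h+\zeta\rfloor$, where $\zeta$ is uniform in $[0,1)$. This rounding is unbiased and stays in $[-1,1]$. Denote its law by $\kappa(\cdot\mid a)$.

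Independently for each $i$, introduce $(A_i,B_i)$ through the joint law
$$P(x_i)\,\kappa(A_i\mid a_i)\,(1+A_iB_i)\,\kappa(B_i\mid b_i)\,P(y_i).\tag{4}$$
By unbiasedness, (4) has the correct marginal on $(x_i,y_i)$, and the pairs $(A_i,B_i)$ satisfy the hypotheses of Lemma A.1. Moreover, $x-A-B-y$ is a Markov chain. So $\Pi$ is the transcript of a private-coin protocol on $(A,B)$, in which one party samples $x$ given $A$ and the other samples $y$ given $B$.

Conditioning on $Z_{<e}$ restricts $x$ and $y$ separately, and so preserves the Markov chain. If $Z_e$ is not sent by player $j$, it is a function of $(y,Z_{<e})$. Therefore
$$I(x;Z_e\mid Z_{<e})\le I(A;Z_e\mid Z_{<e})=I(A;B\mid Z_{<e})-I(A;B\mid Z_{\le e}).$$
If player $j$ sends $Z_e$, the last difference equals $I(B;Z_e\mid Z_{<e})\ge0$. Summing over all messages gives
$$\Lambda_j\le I(A;B)-I(A;B\mid\Pi).\tag{5}$$

**The transcript knows little about the rounded values.** We now let $\omega$ be random again. Lemma 4.6, applied with $G=\{j\}$ and its complement, gives decoupled sums $u_i^*$ and $w_i^*$.

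Using fresh independent shifts, round $\tanh(\beta'u_i^*)$ and $\tanh(\beta'w_i^*)$ to obtain $A_i^*$ and $B_i^*$. Using the same shifts, round $a_i$ and $b_i$ to obtain $A_i'$ and $B_i'$. Then $(A^*,B^*)$ is independent of $\Pi$ given $(\Theta,\omega)$. Since rounding is monotone and unbiased,
$$\mathbb E|A_i'-A_i^*|\le2\beta\,\mathbb E|u_i-u_i^*|.$$

The law of $(x_i,y_i,A_i',B_i')$ is (4) with the factor $1+A_iB_i$ replaced by $1+a_ib_i$. The two laws are therefore within total variation distance $Cv$. Given the coins and $\omega$, we can couple $(A_i,B_i)$ with $(A_i',B_i')$, independently for each $i$, so that they differ with overall probability at most $Cv$. By Cauchy–Schwarz, $\mathbb E|A_i-A_i'|\le Cv$. Consequently,
$$\frac1k\sum_i\mathbb E\,\frac{|A_i-A_i^*|}h\le C\big(\sqrt v+\sqrt\eta\big),$$
and the same holds for $B$.

An integer variable with mean absolute value $z$ has entropy at most
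$$\ln(1+z)+z\ln(1+1/z)+\min(z,1)\ln2\le3\sqrt z.$$
Here the first two terms are the entropy of a geometric variable of mean $z$, and the third accounts for the sign. Applying this to $(A_i-A_i^*)/h$ and $(B_i-B_i^*)/h$, and using Jensen's inequality, gives $H(A,B\mid A^*,B^*)\le Ck(v+\eta)^{1/4}$.

Finally, $I(\Theta;\Pi\mid\omega)\le I(\Theta;X)\le kt\beta^2=kv$. Hence
$$I(A,B;\Pi\mid\omega)\le I(A^*,B^*,\Theta;\Pi\mid\omega)+H(A,B\mid A^*,B^*)\le Ck(v+\eta)^{1/4}.$$
Apply Lemma A.1 to (5) for each $\omega$, and average using Jensen's inequality. This gives $\mathbb E_\omega\Lambda_j\le Cv^2k(v+\eta)^{1/32}$. $\square$
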